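\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\g}{\mathbf{g}}

\title{Zeroth-Order Minimax Excess Risk Optimization\\ at First-Order Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax excess risk optimization (MERO) seeks one model whose risk on each of $m$ distributions is close to the unknown minimal risk on that distribution. Existing methods minimize the $m$ risks separately, which takes order $md/\epsilon^2$ two-point queries in dimension $d$. We give an algorithm for convex risks and Lipschitz losses that avoids this step. If the risks have a common minimizer, it needs $\tO((m+d^{3/2}\sqrt m)/\epsilon^2)$ queries. For $m\ge d^3$ this matches the optimal cost with stochastic gradients. With no assumption on the minimizers, it approximates the minimax excess risk within a factor $d$ and an additive error $\epsilon$ using $\tO((m+d^3)/\epsilon^2)$ queries. Both the threshold $d^3$ and the factor $d$ are optimal up to logarithms. Below these values, $\Omega(dm^{2/3}/\epsilon^2)$ queries are necessary even with a common minimizer, and a factor $\alpha$ requires $\Omega(md/(\alpha\epsilon^2))$ queries.
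\end{abstract}

\section{Introduction}

A model trained on several data sources is often required to do well on each of them. Given distributions $\mathcal P_1,\dots,\mathcal P_m$, group distributionally robust optimization (GDRO) minimizes the largest of the risks $R_i(w)=\E_{z\sim\mathcal P_i}\ell(w;z)$ over a domain $\W\subset\mathbb R^d$ \citep{sagawa}. If one source is much noisier than the rest, it determines the maximum and the others are ignored. \citet{agarwal} therefore proposed to subtract from each risk its minimum. The resulting problem, called minimax excess risk optimization (MERO) by \citet{zhang}, is
\begin{equation}\label{mero}
V^*=\min_{w\in\W}\max_{i\in[m]}E_i(w),\qquad E_i(w)=R_i(w)-R_i^*,\qquad R_i^*=\min_{w\in\W}R_i(w).
\end{equation}
A basic case is that the sources differ in their noise but agree, exactly or nearly, on the best model. Then $V^*$ is zero or small.

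The difficulty of \eqref{mero} is that the values $R_i^*$ are unknown. \citet{zhang} run one instance of stochastic mirror descent for each distribution and use $\tO(m/\epsilon^2)$ stochastic gradients. \citet{gu} carried this scheme over to the zeroth-order setting, where only loss values are observed. Their bounds amount to order $md^2/\epsilon^2$ evaluations, and the two-point estimator of \citet{shamir} lowers this to $\tO(md/\epsilon^2)$. If the individual minimizers were given, $\tO((m+d)/\epsilon^2)$ queries would suffice (Lemma~\ref{lem:gdro}). The product $md$ thus comes entirely from the minimal risks.

\citet[Remark 5]{zhang} point out the burden of keeping $m$ auxiliary models. They mention the shortcut of \citet{xie}, which uses a single reference model but changes the objective. We ask when the auxiliary models can be dropped while keeping a guarantee for \eqref{mero}. This is unclear even if $V^*=0$. A model that is nearly optimal on average may be poor on one distribution, and the values $R_i(w)$ do not tell us which.

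Call $\hat w\in\W$ an \emph{$(\alpha,\epsilon)$-solution} if $\max_iE_i(\hat w)\le\alpha V^*+\epsilon$. Our bounds on the number of two-point queries are as follows, omitting logarithms and a common factor $\epsilon^{-2}$.
\begin{center}
\begin{tabular}{lccc}
\hline
 & Earlier methods & Upper bound & Lower bound\\
 & & (Theorem~\ref{thm:tilt}) & (Theorem~\ref{thm:lower})\\
\hline
Common minimizer ($V^*=0$) & $md$ & $m+d^{3/2}\sqrt m$ & $m+dm^{2/3}$\\
Any $V^*$, factor $\alpha\le d$ & $md$ & $md^2/\alpha^2+d\alpha^2$ & $md/\alpha+dm^{2/3}$\\
\hline
\end{tabular}
\end{center}
With a common minimizer, we improve on $md$ whenever $m\gg d$. The bounds do not match for all parameters, but they determine when gradients can be given up at no cost. Up to logarithms, \emph{zeroth-order MERO has the first-order complexity $m/\epsilon^2$ if and only if $m\ge d^3$ and $\alpha\ge d$} (Corollary~\ref{cor:main}).

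The algorithm samples from a Gibbs distribution of the average risk. This distribution barely changes when it is contracted by a fraction of order $1/d$ towards a minimax solution. By convexity, a risk with excess $\epsilon$ must then vary by order $\epsilon/d$ between two samples. We correlate the samples so that the noise in their loss difference is also of order $1/d$. The dimension cancels, and $\tO(1/\epsilon^2)$ queries test a distribution without minimizing its risk.

\subsection{Related Works}

For convex GDRO with stochastic gradients, \citet{haghtalab} and \citet{soma} obtain nearly optimal sample complexity by playing online learning algorithms against each other. \citet{abronin} study gradient-free methods under $m$ stochastic functional constraints. Neither problem involves unknown minimal values. Our outer loop is the halving scheme of \citet{blum17}, which relies on a test of whether a model is good for a given distribution. In their realizable setting the target error is zero, so the test is immediate.

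The closest work on unknown targets is that of \citet{hanashiro}. They study classification on $m$ distributions with a shared Bayes classifier and Massart noise. For VC dimension $d$, they show that competing with each unknown Bayes error can take $\Omega(m\sqrt d/\epsilon)$ samples. As they do, we prove lower bounds by hiding one exceptional distribution among many ordinary ones. In our model, however, the cost per distribution eventually becomes dimension-free.

For one distribution, the two-point complexity is $\Theta(d/\epsilon^2)$ \citep{duchi,shamir}. \citet{gopi} showed how to sample regularized Gibbs distributions from the same queries, building on the proximal sampler of \citet{lee}. Contracting a distribution towards an optimum is a classical device \citep{blum99}, and relating suboptimality to variation under an exploratory distribution is a theme of \citet{bubeckeldan}. Our second test uses the Gaussian comparison theorem of \citet{bizeul}. The new ingredients here are the two tests and the hard instances.

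\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\B_r$ for the centered ball of radius $r$, $t_+=\max\{t,0\}$, and $\g$ for a standard Gaussian vector. Total variation distance, Kullback--Leibler divergence and quadratic Wasserstein distance are $\TV$, $\KL$ and $W_2$. The letters $C,c$ denote positive universal constants that may change between occurrences. No constant has been optimized. The notation $\tO$ hides powers of $\ln(md/\epsilon)$. Throughout, $m,d\ge2$, $\epsilon\in(0,1)$, and $w^*$ is a fixed minimizer of \eqref{mero}.

A probability measure $\nu$ is \emph{$\mu$-strongly log-concave} if it has a density $e^{-U}$ on a convex set, with $U$ being $\mu$-strongly convex. We use the following standard inequalities for such $\nu$ \citep{bobkov}. If $f$ is $1$-Lipschitz, then $f-\E_\nu f$ is sub-Gaussian with variance proxy $1/\mu$. In particular,
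\begin{equation}\label{conc}
\mathrm{Var}_\nu f\le1/\mu,\qquad \nu(|f-\E_\nu f|>r)\le2e^{-\mu r^2/2}.
\end{equation}
The transportation and logarithmic Sobolev inequalities together give
\begin{equation}\label{transport}
W_2^2(\nu',\nu)\le\mu^{-2}\,\E_{\nu'}\|\nabla\ln(d\nu'/d\nu)\|^2 .
\end{equation}

\subsection{Zeroth-Order Oracle and Subroutines}

The following assumptions are in force throughout. They cover both smooth and non-smooth losses.

\begin{assumption}
The domain $\W\subseteq\B_1$ is convex and compact with nonempty interior, and every $R_i$ is convex on $\B_2$.
\end{assumption}
\begin{assumption}
For every $z$, the loss $\ell(\cdot;z)$ is $1$-Lipschitz on $\B_2$.
\end{assumption}

Thus $0\le E_i\le2$ on $\W$. For radius $D$ and Lipschitz constant $G$, replace $\epsilon$ by $\epsilon/(GD)$ in the bounds. A \emph{query} $(i,x,y)\in[m]\times\B_2\times\B_2$ returns $\ell(x;z)$ and $\ell(y;z)$ for a fresh unobserved $z\sim\mathcal P_i$. We count only queries. The remaining work consists of linear algebra, projections, and sampling Gaussians restricted to $\W$.

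Our first subroutine is the sampler of \citet[Theorem 2.3]{gopi}. We include a proof because we do not assume that individual losses are convex. It uses a Poisson acceptance rule of the kind found in \citet{chen}.

\begin{lemma}\label{lem:sample}
Let $R$ be the average of some of the risks, let $\beta>0$ and $\delta\in(0,1/2)$, and let $\psi$ be a known $\mu$-strongly convex quadratic with $\mu\ge1$. With at most $C(1+\beta^2/\mu)\ln^4((2+\beta)/\delta)$ queries, one can sample within total variation $\delta$ of $\nu\propto e^{-\beta R-\psi}\mathbf 1_\W$.
\end{lemma}

\begin{proof}
Let $L=C\ln((2+\beta)/\delta)$ and $h=1/(\beta^2L)$. Consider the chain that moves from $x$ by drawing $y=x+\sqrt h\,\g$ and then a point from $\nu_y\propto e^{-\|\cdot-y\|^2/(2h)}\nu$. It preserves $\nu$. By \eqref{transport}, $W_2(\nu_y,\nu_{y'})\le\|y-y'\|/(1+\mu h)$. From any start in $\W$, after $n=\lceil(1+1/(\mu h))L\rceil$ steps the $W_2$ distance to $\nu$ is at most $2e^{-L}$. After one more step, the total variation distance is at most $2e^{-L}/\sqrt h$.

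To implement a step, draw $x,x'$ independently from the known law proportional to $e^{-\psi-\|\cdot-y\|^2/(2h)}\mathbf 1_\W$. Make a Poisson$(2)$ number of queries at $(x,x')$, each to a random index in the average. Put $D_z=\beta(\ell(x';z)-\ell(x;z))$, and let $\bar D_z$ be $D_z$ clipped to $[-1,1]$. Accept $x$ with probability equal to the product of the observed values of $(1+\bar D_z)/2$, and otherwise repeat.

Given $(x,x')$, the acceptance probability is $\exp(\E_z\bar D_z-1)\ge e^{-2}$. Reweighting $(x,x')$ by $\exp(\E_zD_z)$ instead would give $x$ exactly the law $\nu_y$. As functions of $(x,x')$, each $D_z$ and also $\E_zD_z$ are centered and sub-Gaussian with variance proxy $2/L$. Hence $\E\exp(\E_zD_z)\ge1$, and the Cauchy--Schwarz inequality gives
\[
\E\big|e^{\E_z\bar D_z}-e^{\E_zD_z}\big|\le\E\big[e^{1+|\E_zD_z|}\,\E_z(|D_z|-1)_+\big]\le Ce^{-cL}.
\]
So the accepted point is within total variation $Ce^{-cL}$ of $\nu_y$. A step needs more than $L^2$ queries with probability at most $Ce^{-cL}$, and in that case we stop and return any point of $\W$. Summing the errors over $n+1$ steps proves the lemma.
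\end{proof}

Our algorithms call this sampler $\tO(m+d)$ times. We choose $\delta$ so that the errors sum to at most $0.01$, and analyze the algorithms with exact samples.

The second subroutine is the usual game-playing method for GDRO \citep{haghtalab,soma}, with a two-point gradient estimator.

\begin{lemma}\label{lem:gdro}
Given $u_1,\dots,u_m\in\W$, let $\Phi(w)=\max_i[R_i(w)-R_i(u_i)]$. With $\mathcal O((d+m\ln m)/\epsilon^2)$ queries one can find $\hat w\in\W$ such that $\Phi(\hat w)\le\min_\W\Phi+\epsilon$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
In round $t\le T$, the bandit algorithm Exp3.P selects an index $i_t$ and receives the reward $\ell(w_t;z)-\ell(u_{i_t};z)\in[-2,2]$. With $\tau=T^{-1/2}$ and $\mathbf e$ uniform on the unit sphere, a second query to $i_t$ gives
\[
G_t=\frac d{2\tau}\,[\ell(w_t+\tau\mathbf e;z')-\ell(w_t-\tau\mathbf e;z')]\,\mathbf e .
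\]
Let $w_{t+1}$ be the projection of $w_t-G_t/\sqrt{dT}$ onto $\W$. The vector $G_t$ is unbiased for the gradient of a convex function within $\tau$ of $R_{i_t}$, and $\E\|G_t\|^2\le Cd$ \citep{shamir}. Thus $\E\sum_t[R_{i_t}(w_t)-R_{i_t}(w)]\le C\sqrt{dT}$ for each fixed $w\in\W$.

The expected regret of Exp3.P against adaptive rewards is at most $C\sqrt{mT\ln m}$ \citep[Chapter 3]{bubeck}. By the Azuma--Hoeffding inequality, replacing all rewards by their conditional means adds at most $C\sqrt{T\ln m}$. By convexity, the average iterate satisfies $\E\Phi(\hat w)\le\min_\W\Phi+C\sqrt{(d+m\ln m)/T}$. Markov's inequality finishes the proof.
\end{proof}

\section{Zeroth-Order Sample-and-Test Algorithm}

In view of Lemma~\ref{lem:gdro}, it suffices to find a short list of models that contains a good one for every distribution. We build the list with a probe.

A \emph{$\kappa$-probe} is a randomized procedure whose input is a nonempty set $A\subseteq[m]$ and a level $v>0$. It returns one point $X\in\W$ and flags some indices in $A$. Let $p_i$ be the probability that $i$ is flagged. Whenever $v\ge V^*$, we require:
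\begin{itemize}
\item[(P1)] $p_i\le0.1$ for at least half of the indices $i\in A$;
\item[(P2)] for every $i\in A$, if $p_i\le0.2$ then $\PP(E_i(X)\le\kappa v)\ge0.2$.
\end{itemize}
Algorithm~\ref{alg:main} turns a probe into a method for MERO. It does not need to know $V^*$.

\begin{algorithm}[H]
\caption{Zeroth-Order Sample-and-Test}\label{alg:main}
\begin{algorithmic}[1]
\State Set $v_0=\epsilon/(3\kappa)$, $J=\lceil C\ln m\rceil$ and $\mathcal L=\emptyset$.
\For{each $v\in\{v_0,2v_0,4v_0,\dots\}$ with $v\le4$}
\State Set $A=[m]$.
\For{$\lfloor\log_2m\rfloor+1$ rounds, or until $A=\emptyset$}
\State Run the probe on $(A,v)$ independently $J$ times and add the points to $\mathcal L$.
\State Remove from $A$ every index flagged at most $0.15J$ times.
\EndFor
\EndFor
\State Fix $x_0\in\W$. Estimate $R_i(x)-R_i(x_0)$ within $\epsilon/6$ for all $i\in[m]$ and $x\in\mathcal L$.
\State Let $u_i\in\mathcal L$ have the smallest estimate for index $i$.
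\State Return the point $\hat w$ of Lemma~\ref{lem:gdro} with accuracy $\epsilon/3$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Suppose that a $\kappa$-probe with $1\le\kappa\le Cd$ uses at most $Q$ queries for every $v\in[v_0,4]$. Then Algorithm~\ref{alg:main} uses $\tO(Q+(m+d)/\epsilon^2)$ queries and returns a $(2\kappa+1,\epsilon)$-solution with probability at least $0.9$.
\end{lemma}

\begin{proof}
There are $\tO(1)$ calls to the probe, so $|\mathcal L|=\tO(1)$. By Hoeffding's inequality, $\tO(m/\epsilon^2)$ queries make all the estimates accurate with probability at least $0.99$. This proves the query bound.

Consider the first level $v\ge V^*$, for which $v\le v_0+2V^*$. With probability at least $0.99$, two statements hold in every round at this level and for every $i\in A$. The frequency of flags is within $0.05$ of $p_i$. Also, if $p_i\le0.2$, then by (P2) one of the $J$ points has $E_i\le\kappa v$.

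On this event every removed index has $p_i\le0.2$, and by (P1) each round removes at least half of $A$. So all indices are removed, and $E_i(u_i)\le\kappa v+\epsilon/3$ for all $i$. Since $R_i(u_i)\ge R_i^*$, we have $\min_\W\Phi\le V^*$. Therefore
\[
E_i(\hat w)\le\Phi(\hat w)+E_i(u_i)\le V^*+\kappa v+2\epsilon/3\le(2\kappa+1)V^*+\epsilon .
\]
The failure probabilities, including that of the sampler, sum to at most $0.04$.
\end{proof}

\subsection{A Dimension-Free Test}

Fix $A$ and $v$, and define
\begin{equation}\label{gibbs}
U(x)=\frac d{v|A|}\sum_{i\in A}E_i(x)+\frac d2\|x\|^2,\qquad
\pi\propto e^{-U}\mathbf 1_\W,\qquad
\pi_y\propto e^{-d^2\|\cdot-y\|^2/2}\,\pi .
\end{equation}
The unknown values $R_i^*$ cancel in the normalization. If $Z\sim\pi$ and $Y=Z+\g/d$, then $\pi_Y$ is the conditional law of $Z$ given $Y$. It is $d^2$-strongly log-concave. For $v\le4$, Lemma~\ref{lem:sample} with $\beta=d/v$ samples $\pi$ with $\tO(d/v^2)$ queries and $\pi_y$ with $\tO(1/v^2)$ queries.

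\begin{algorithm}[H]
\caption{Pair Probe}\label{alg:pair}
\begin{algorithmic}[1]
\State Draw $Z\sim\pi$, then $Y=Z+\g/d$, then $Z'\sim\pi_Y$.
\For{$i\in A$}
\State Let $\hat\Delta_i$ be the mean of $\ell(Z;z)-\ell(Z';z)$ over $n=\lceil2/(dv)^2\rceil$ queries to $i$.
\State Flag $i$ if $|\hat\Delta_i|>110v$.
\EndFor
\State Return $X=Z$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Technical Preparation}

Let $H_\lambda x=(1-\lambda)x+\lambda w^*$ and $\lambda_0=10^{-7}/d$. The map $H_\lambda$ appears only in the analysis.

\begin{lemma}\label{lem:gibbs}
Let $v\ge V^*$, $Z\sim\pi$ and $Y=Z+\g/d$.
\begin{itemize}
\item[(a)] At least half of the indices $i\in A$ satisfy $\E E_i(Z)\le5v$.
\item[(b)] The laws of $(H_{\lambda_0}Z,Y)$ and $(Z,Y)$ are within total variation $10^{-3}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $U\ge0$ on $\W$ and $U(w^*)\le3d/2$. Let $\varphi$ be the density of $\g/d$, and let $\lambda\in(0,1)$. At the point $(H_\lambda x,y)$, the density of $(H_\lambda Z,Y)$ is $(1-\lambda)^{-d}\pi(x)\varphi(y-x)$, and that of $(Z,Y)$ is $\pi(H_\lambda x)\varphi(y-H_\lambda x)$. The divergence of the first law from the second is therefore
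\begin{align*}
&-d\ln(1-\lambda)+\E[U(H_\lambda Z)-U(Z)]+\frac{d^2}2\E\|H_\lambda Z-Z\|^2\\
&\qquad\le-d\ln(1-\lambda)+\lambda\big(U(w^*)-\E U(Z)\big)+2\lambda^2d^2,
\end{align*}
where we used the convexity of $U$.

The divergence is nonnegative. Dividing by $\lambda$ and letting $\lambda\to0$ gives $\E U(Z)\le U(w^*)+d\le5d/2$. So the average of $\E E_i(Z)$ over $A$ is at most $5v/2$, which proves (a). At $\lambda=\lambda_0$ the divergence is at most $3\cdot10^{-7}$, and Pinsker's inequality proves (b).
\end{proof}

\subsubsection{Complexity Analysis}

\begin{theorem}\label{thm:pair}
With the pair probe, Algorithm~\ref{alg:main} uses $\tO((m+d^3)/\epsilon^2)$ queries and returns a $(Cd,\epsilon)$-solution with probability at least $0.9$.
\end{theorem}

\begin{proof}
Let $v\ge V^*$ and $\Delta_i=R_i(Z)-R_i(Z')$. Given $Y$, the points $Z,Z'$ are independent with law $\pi_Y$. By \eqref{conc}, $\E(\ell(Z;z)-\ell(Z';z))^2\le2/d^2$ for every $z$. Hence
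\begin{equation}\label{pairnoise}
\E(\hat\Delta_i-\Delta_i)^2\le\frac2{nd^2}\le v^2 .
\end{equation}
For an index as in Lemma~\ref{lem:gibbs}(a), $\E|\hat\Delta_i|\le\E E_i(Z)+\E E_i(Z')+v\le11v$. Markov's inequality gives (P1).

Now suppose $p_i\le0.2$. By \eqref{pairnoise}, $\PP(|R_i(Z)-R_i(Z')|>120v)\le0.21$. The point $Z'$ is generated from $Y$ alone, so Lemma~\ref{lem:gibbs}(b) gives $\PP(|R_i(H_{\lambda_0}Z)-R_i(Z')|>120v)\le0.211$. With probability more than $1/2$ neither event occurs. In that case, by convexity and $E_i(w^*)\le v$,
\[
240v\ge R_i(Z)-R_i(H_{\lambda_0}Z)\ge\lambda_0\big(E_i(Z)-v\big).
\]
This proves (P2) with $\kappa=1+240/\lambda_0\le Cd$.

The probe uses $\tO(d/v^2+m+m/(dv)^2)$ queries. For $v\ge\epsilon/(3\kappa)$ this is $\tO((m+d^3)/\epsilon^2)$, and Lemma~\ref{lem:outer} applies.
\end{proof}

If $V^*=0$, Theorem~\ref{thm:pair} solves \eqref{mero} to accuracy $\epsilon$ at a cost that is additive in $m$ and a power of $d$. Section~\ref{sec:lower} shows that this power cannot be lowered.

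\subsection{A Test for Every Approximation Factor}

Theorem~\ref{thm:pair} improves on $md/\epsilon^2$ only for $m\gg d^2$. To reach all $m\gg d$, we trade shared work for work on each distribution. We fit a Gaussian to $\pi_Y$, so that new points can be drawn without querying the average risk. We then tilt this Gaussian towards low values of $R_i$ and check whether $R_i$ drops.

For $2\cdot10^5\le\kappa\le d$, set
\[
\Lambda=C\ln d,\quad\rho=\frac{6\Lambda}{\lambda_0},\quad\lambda=\frac{10^5}\kappa,\quad k=3(1+\lambda^2\rho^2),\quad\beta=\frac kv,\quad n=\Big\lceil\frac{C_1\beta^2}{d^2}\Big\rceil,
\]
where $C$ and $C_1$ are sufficiently large universal constants.

\begin{algorithm}[H]
\caption{Tilt Probe}\label{alg:tilt}
\begin{algorithmic}[1]
\State Draw $Z\sim\pi$, then $Y=Z+\g/d$, then $\lceil Cd\rceil$ independent points from $\pi_Y$.
\State Compute their empirical mean $\hat x$ and covariance $\hat\Sigma$. Set $\Gamma=\hat\Sigma/\Lambda^2$ and $\gamma=\mathcal N(\hat x,\Gamma)$.
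\State Unless $0\prec\Gamma\preceq d^{-2}I$, stop with no flags and return any point of $\W$.
\State Let $\nu_0$ be $\gamma$ conditioned on $\W$, and draw $X\sim\nu_0$.
\For{$i\in A$}
\State Draw $X_i\sim\nu_i\propto e^{-\beta R_i}\nu_0$ independently.
\State Let $\hat\Delta_i$ be the mean of $\ell(X;z)-\ell(X_i;z)$ over $n$ queries to $i$.
\State Flag $i$ if $\hat\Delta_i>10^4v$.
\EndFor
\State Return $X$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Technical Preparation}

For a convex body $K$ with $0$ in its interior, let $\|x\|_K=\inf\{t>0:x\in tK\}$. The body need not be symmetric. We quote three known facts.

\begin{lemma}\label{lem:known}
Let $S$ be a log-concave random vector in $\mathbb R^d$ with mean zero and identity covariance.
\begin{itemize}
\item[(a)] \citep[Lemmas 5.4 and 5.5]{lovasz} For a unit vector $u$, the density of $\langle u,S\rangle$ is at most $1$, and $\PP(\langle u,S\rangle\ge0)\ge1/e$.
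\item[(b)] \citep{srivastava} With probability at least $0.99$, the empirical mean and covariance of $\lceil Cd\rceil$ independent copies of $S$ satisfy $\|\hat x\|\le1/8$ and $I/2\preceq\hat\Sigma\preceq2I$.
\item[(c)] \citep[Corollary 1.6]{bizeul} For every $K$ as above, $\E\|\g\|_K\le C\ln d\cdot\E\|S\|_K$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $v\ge V^*$. With probability at least $0.98$, the pair $(Y,\gamma)$ is \emph{regular}, meaning that:
\begin{itemize}
\item[(i)] $0\prec\Gamma\preceq d^{-2}I$;
\item[(ii)] $\gamma\{x\in\W:E_i(x)\le10r\}\ge0.99$ for all $i$ and all $r>0$ with $\E_{\pi_Y}E_i\le r$, and in particular $\gamma(\W)\ge0.99$;
\item[(iii)] $\|\Gamma^{-1/2}(w^*-\hat x)\|\le\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
The two laws in Lemma~\ref{lem:gibbs}(b) have the same $Y$-marginal. By Markov's inequality, with probability at least $0.99$ the measure $\pi_Y$ is within total variation $0.1$ of its image under $H_{\lambda_0}$. Fix such a $Y$, and choose affine coordinates in which $S\sim\pi_Y$ has mean zero and identity covariance. Assume the event of Lemma~\ref{lem:known}(b).

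In the original coordinates, $\pi_Y$ has covariance at most $d^{-2}I$ by \eqref{conc}. This gives (i). Claims (ii) and (iii) are affine invariant, so we prove them in the new coordinates.

For (ii), let $K=\{x\in\W:E_i(x)\le10r\}$, so that $\pi_Y(K)\ge0.9$. By Lemma~\ref{lem:known}(a), a halfspace $\{\langle u,x\rangle\le1/4\}$ with $\|u\|=1$ has mass at most $1-1/e+1/4<0.9$. By separation, $K\supseteq\B_{1/4}$, and hence $\|\hat x\|_K\le1/2$.

Jensen's inequality gives $E_i(0)\le r$. For $x\in\W$ and $t=1+E_i(x)/r$, we have $x/t\in\W$ and $E_i(x/t)\le E_i(0)+E_i(x)/t\le2r$. So $\|x\|_K\le1+E_i(x)/r$, and $\E\|S\|_K\le2$. Since $\Gamma\preceq2\Lambda^{-2}I$, Jensen's inequality and Lemma~\ref{lem:known}(c) yield
\[
\E\|\Gamma^{1/2}\g\|_K\le\sqrt2\,\Lambda^{-1}\E\|\g\|_K\le1/200 .
\]
By Markov's inequality, $\|\hat x+\Gamma^{1/2}\g\|_K\le1$ with probability at least $0.99$.

For (iii), suppose $\|w^*\|\ge4/\lambda_0$ and let $u=w^*/\|w^*\|$. Chebyshev's inequality gives $\PP(\langle u,S\rangle<2)\ge3/4$ and $\PP(\langle u,H_{\lambda_0}S\rangle<2)\le1/4$. This contradicts the choice of $Y$. Thus $\|w^*\|<4/\lambda_0$, and (iii) follows from $\Gamma\succeq\Lambda^{-2}I/2$.
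\end{proof}

\subsubsection{Complexity Analysis}

\begin{theorem}\label{thm:tilt}
For every $1\le\alpha\le d$, an $(\alpha,\epsilon)$-solution can be found with probability at least $0.9$ using
\[
\tO\Big(\frac{md^2/\alpha^2+d\alpha^2}{\epsilon^2}\Big)
\]
queries. If $V^*=0$, then $\tO((m+d^{3/2}\sqrt m)/\epsilon^2)$ queries suffice to achieve $\max_iE_i(\hat w)\le\epsilon$ with the same probability.
\end{theorem}

\begin{proof}
We first show that Algorithm~\ref{alg:tilt} is a $\kappa$-probe. Let $v\ge V^*$, fix $i\in A$, and condition on a regular pair $(Y,\gamma)$. Both $\nu_0$ and $\nu_i$ are $d^2$-strongly log-concave. Choose quantiles $M,q\ge0$ with
\[
\nu_0(E_i\le M)\ge\tfrac12,\quad\nu_0(E_i\ge M)\ge\tfrac12,\quad\nu_i(E_i\le q)\ge0.9,\quad\nu_i(E_i\ge q)\ge0.1 .
\]
Set $t=(M-q)_+$ and $\Delta_i=R_i(X)-R_i(X_i)$.

\medskip\noindent(1) \emph{The estimation error.}
Since $\E_{\nu_0}e^{-\beta E_i}\ge e^{-\beta M}/2$, we have $d\nu_i/d\nu_0\le2e^{\beta t}$ on $\{E_i\ge q\}$. Let $f=\ell(\cdot;z)$. By \eqref{conc}, the set
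\[
\{E_i\ge q\}\cap\{|f-\E_{\nu_i}f|\le5/d\}
\]
has $\nu_i$-mass at least $0.06$. Its $\nu_0$-mass is then at least $0.03e^{-\beta t}$. By \eqref{conc} again, it contains a point where $|f-\E_{\nu_0}f|\le\sqrt{2(\beta t+5)}/d$.

The two means of $f$ therefore differ by at most $C\sqrt{1+\beta t}/d$, and $\E(f(X)-f(X_i))^2\le C(1+\beta t)/d^2$. This holds for every $z$. Using $1/\beta\le v$, we get
\[
\E(\hat\Delta_i-\Delta_i)^2\le\frac{C(1+\beta t)}{C_1\beta^2}\le\frac C{C_1}(v+t)^2 .
\]
For large enough $C_1$, it follows that
\begin{equation}\label{tiltnoise}
\PP\big(|\hat\Delta_i-\Delta_i|\le(v+t)/2\big)\ge0.99 .
\end{equation}

\noindent(2) \emph{Property (P1).}
Suppose $\E_{\pi_Y}E_i\le500v$. By (ii), $t\le M\le5000v$, and $\Delta_i\le E_i(X)\le5000v$ with probability at least $0.99$. By \eqref{tiltnoise}, $i$ is flagged with conditional probability at most $0.02$. For an index as in Lemma~\ref{lem:gibbs}(a), the supposition fails with probability at most $0.01$. Adding the probability of an irregular pair gives $p_i\le0.05$.

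\medskip\noindent(3) \emph{Property (P2).}
Suppose $M>\kappa v$. Let $K=\{x\in\W:E_i(x)\le M\}$, so that $\gamma(K)\ge1/3$. The image of $\gamma$ under $H_\lambda$ is $\gamma'=\mathcal N(H_\lambda\hat x,(1-\lambda)^2\Gamma)$. By (iii) and $\lambda\le1/2$,
\[
\KL(\gamma'\|\gamma)\le\frac{\lambda^2\rho^2}2+\frac d2\big[(1-\lambda)^2-1-2\ln(1-\lambda)\big]\le\frac{\lambda^2(\rho^2+3d)}2\le\lambda^2\rho^2 .
\]
For any event $B$, data processing gives $\gamma'(B)\ln(1/\gamma(B))\le\KL(\gamma'\|\gamma)+\ln2$. Taking $B=H_\lambda K\subseteq\W$ yields $\nu_0(B)\ge\gamma(B)\ge e^{-k}$.

On $B$, convexity gives $E_i\le M-\lambda(M-v)\le M'$, where $M'=M-5\cdot10^4v$. Hence
\[
\nu_i(E_i\ge M'+2v)\le\frac{e^{-\beta(M'+2v)}}{e^{-k}e^{-\beta M'}}=e^{-k}<0.1 .
\]
So $q<M'+2v$ and $t\ge4\cdot10^4v$. With probability at least $0.45$ we have both $E_i(X)\ge M$ and $E_i(X_i)\le q$, and then $\Delta_i\ge t$. By \eqref{tiltnoise}, with probability at least $0.44$ we have $\hat\Delta_i\ge(t-v)/2>10^4v$.

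Removing the conditioning gives $p_i\ge0.44\,\PP(\text{regular},\,M>\kappa v)$. If $p_i\le0.2$, then $\PP(\text{regular},\,M\le\kappa v)\ge1/2$. Therefore $\PP(E_i(X)\le\kappa v)\ge1/4$.

\medskip\noindent(4) \emph{The number of queries.}
Constructing $\gamma$ takes one sample from $\pi$ and $\mathcal O(d)$ samples from $\pi_Y$, which cost $\tO(d/v^2)$ in total. By Lemma~\ref{lem:sample}, each index costs $\tO(1+k^2/(dv)^2)$. Here $k=\tO(d^2/\kappa^2)$ and $v\ge\epsilon/(3\kappa)$. The probe thus uses $\tO((d\kappa^2+md^2/\kappa^2)/\epsilon^2)$ queries.

If $(\alpha-1)/2\ge2\cdot10^5$, apply Lemma~\ref{lem:outer} with $\kappa=(\alpha-1)/2$. Otherwise $\alpha$ is bounded by a constant. We then obtain each $u_i$ by minimizing $R_i$ separately and apply Lemma~\ref{lem:gdro}. This costs $\tO(md/\epsilon^2)$, which is within the stated bound. For $V^*=0$, take $\alpha=\min\{d,(md)^{1/4}\}$.
\end{proof}

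For example, with $m=d^2$ distributions and a common minimizer, the cost falls from $d^3/\epsilon^2$ to $d^{5/2}/\epsilon^2$, up to logarithms. Exact agreement of the minimizers is not needed. The same run has excess risk at most $2\epsilon$ whenever $V^*\le\epsilon/\alpha$.

\section{Lower Bounds for Zeroth-Order MERO}\label{sec:lower}

We construct instances in which one risk takes negative values on a hidden set and all other risks are nonnegative. Until a hidden set is found, the exceptional risk looks like the others.

\subsection{Technical Preparation}

Fix integers $s\ge1$ and $a\ge10^4$. For $y\in\mathbb R^a$ and $j\in[a]$, let
\[
\chi_j(y)=\frac{100}a\|y\|_1-y_j .
\]
This function is convex and $2$-Lipschitz. For every $y$, at most $a/100$ indices $j$ have $\chi_j(y)<0$. Since $\|y\|_1\le\sqrt a\|y\|$, Minkowski's inequality gives
\begin{equation}\label{avglip}
\frac1a\sum_{j=1}^a\big(\chi_j(y)_+-\chi_j(y')_+\big)^2\le\frac{101^2}a\|y-y'\|^2 .
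\end{equation}
For a \emph{key} $\theta\in[a]^s$ and a point $p=(p_1,\dots,p_s)\in(\mathbb R^a)^s$, define
\[
f_\theta(p)=\frac1{\sqrt s}\sum_{b=1}^s\chi_{\theta_b}(p_b)_+,\qquad
h_\theta(p)=\frac1{\sqrt s}\max_{B\subseteq[s],\,|B|\ge s/2}\ \sum_{b\in B}\chi_{\theta_b}(p_b).
\]
Both functions are convex and $2$-Lipschitz, and $f_\theta\ge0$. Let $N_\theta(p)$ be the number of blocks $b$ with $\chi_{\theta_b}(p_b)<0$. We say that $p$ \emph{hits} $\theta$ if $N_\theta(p)>s/2$. If $p$ does not hit $\theta$, then $h_\theta(p)=f_\theta(p)$.

Let $p^\theta=(\mathbf e_{\theta_1},\dots,\mathbf e_{\theta_s})/(2\sqrt s)$, where the $\mathbf e_j$ are coordinate vectors. Then
\begin{equation}\label{values}
\|p^\theta\|=\tfrac12,\qquad h_\theta(p^\theta)\le-\tfrac15,\qquad f_{\theta'}(p^\theta)\le\frac{50}a\quad\text{for every }\theta'.
\end{equation}

\paragraph{The instances.}
Let $\W=\B_1$ and $10^4\le a\le d/2$. Write $x=(p,u)$, ignoring unused coordinates. Here $p$ has $s=\lfloor d/(2a)\rfloor$ blocks of length $a$, and $u$ has $s'=\lfloor d/(2\cdot10^4)\rfloor\ge s$ blocks of length $10^4$. Draw keys $\theta^1,\dots,\theta^m\in[a]^s$, a key $\omega\in[10^4]^{s'}$ and an index $i^*\in[m]$, all independently and uniformly. With $\eta=20\epsilon$ and $\eta'\in\{0,\,300\eta/a\}$, set
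\begin{equation}\label{instance}
\begin{aligned}
R_i(x)&=\max\{\eta f_{\theta^i}(p)+\eta'h_\omega(u),\ 0\}\qquad(i\ne i^*),\\
R_{i^*}(x)&=\max\{\eta h_{\theta^{i^*}}(p)+\eta'h_\omega(u),\ -\eta/5\}.
\end{aligned}
\end{equation}
A sample from $\mathcal P_i$ is the function $R_i(x)+\langle\xi,x\rangle+\zeta$. The noise $(\xi,\zeta)$ is $\mathcal N(0,I_{d+1}/(32d))$ conditioned on having norm at most $1/2$, an event of probability at least $1-e^{-d}$. For $\epsilon\le1/160$, every loss is convex and $1$-Lipschitz.

By \eqref{values}, the point $(p^{\theta^{i^*}},p^\omega)\in\W$ attains $R_{i^*}^*=-\eta/5=-4\epsilon$. Every other risk has minimum $0$ and is at most $(50\eta/a-\eta'/5)_+$ at this point. Hence
\begin{equation}\label{vstar}
V^*\le1000\epsilon/a\quad\text{if }\eta'=0,\qquad V^*=0\quad\text{if }\eta'=300\eta/a .
\end{equation}

\paragraph{The reference experiment.}
Let $\PP_0$ be the law of an algorithm's run when the risks are $R_i^0=\eta f_{\theta^i}+\eta'f_\omega$ and the Gaussian noise is not conditioned. This experiment does not involve $i^*$. The next lemma shows that keys are hard to hit in it. Its first step is a coordinatewise change of measure with a stopping rule, as in \citet[Chapter 24]{lattimore}. Its second step controls all queries at once.

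\begin{lemma}\label{lem:hit}
Consider an algorithm with at most $T$ queries that queries every index at least once. Let $\theta$ be any one of the keys, and write $s$, $a$ and $\eta>0$ for its number of blocks, block length and coefficient. Call a query \emph{relevant} if its risk contains $f_\theta$, and let $\bar T$ be the expected number of relevant queries under $\PP_0$. Then
\[
\PP_0(\text{a point of a relevant query hits }\theta)\le\frac{2\ln(2T)}s+0.06+C\Big(\frac{\eta^2d\,\bar T}{as^2}\Big)^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the transcript, including the algorithm's random seed. Let $\theta^{(b)}$ be $\theta$ with entry $b$ redrawn uniformly and independently. Write $\rho_b$ for the total variation distance between the laws of $(\theta,\mathcal T)$ and $(\theta^{(b)},\mathcal T)$.

\medskip\noindent(1) \emph{Bounding the average of $\rho_b$.}
Condition on all entries of all keys except $\theta_b$. Let $P_j$ be the law of $\mathcal T$ when $\theta_b=j$. Let $Q$ be its law when the term $\delta_j(x)=\eta s^{-1/2}\chi_j(x_b)_+$ is deleted from the risks, where $x_b$ is the corresponding block of $x$. Note that $Q$ does not depend on $j$.

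For a relevant query at $x,y\in\B_2$, put
\[
\xi_j=\frac{(\delta_j(x)-\delta_j(y))(x-y)}{\|x-y\|^2},\qquad\zeta_j=\delta_j(x)-\langle\xi_j,x\rangle,
\]
with $0/0=0$. Adding $\delta_j$ has the same effect on the answer as shifting the noise by $(\xi_j,\zeta_j)$. The divergence between the two answer laws is therefore at most
\[
16d(\|\xi_j\|^2+\zeta_j^2)\le16d\big(9\|\xi_j\|^2+2\delta_j(x)^2\big).
\]
By \eqref{avglip}, its average over $j$ is at most
\[
\frac{C\eta^2d}{as}\Big(\frac{\|x_b-y_b\|^2}{\|x-y\|^2}+\|x_b\|^2\Big).
\]
Let $D_b$ be the sum of this last quantity over the relevant queries. The expressions in parentheses sum over $b$ to at most $5$. So $\frac1s\sum_b\E_0D_b\le\bar D$, where $\bar D=5C\eta^2d\bar T/(as^2)$.

Fix $r>0$. Cut the transcript just before the answer to the first query that raises $D_b$ above $r$, and let $\tilde P_j,\tilde Q$ be the resulting laws. The chain rule gives $\frac1a\sum_j\KL(\tilde Q\|\tilde P_j)\le r$. Nothing is cut when $D_b\le r$, so
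\[
\TV(P_j,P_{j'})\le\TV(\tilde P_j,\tilde Q)+\TV(\tilde Q,\tilde P_{j'})+P_j(D_b>r).
\]
Average over $j,j'$ and over the entries on which we conditioned. The inequalities of Pinsker and Markov give $\rho_b\le\sqrt{2r}+\E_0D_b/r$. Taking $r=\bar D^{2/3}$, we obtain
\begin{equation}\label{rho}
\frac1s\sum_b\rho_b\le3\bar D^{1/3}.
\end{equation}

\noindent(2) \emph{From single entries to hits.}
Index the points of the relevant queries by $t$. There are at most $2T$ of them. Let $N_t(\theta)=\sum_bS_{t,b}$ be the value of $N_\theta$ at point $t$, where $S_{t,b}\in\{0,1\}$ indicates that block $b$ is counted. Define
\[
\Psi(\theta)=\ln\sum_te^{N_t(\theta)},\qquad q_t=e^{N_t(\theta)-\Psi(\theta)} .
\]
As $\theta_b$ varies, $\Psi$ stays in an interval of length one that depends only on $\mathcal T$ and the other entries. Therefore $\E_0[\Psi(\theta)-\Psi(\theta^{(b)})]\le\rho_b$.

After redrawing, block $b$ is counted at point $t$ with probability at most $1/100$. Using $\ln y\le y-1$, we get
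\begin{align*}
\E_0[\Psi(\theta^{(b)})\mid\theta,\mathcal T]-\Psi(\theta)
&\le\sum_tq_t\Big[e^{-S_{t,b}}\Big(1+\frac{e-1}{100}\Big)-1\Big]\\
&\le\frac{e-1}{100}-(1-e^{-1})\sum_tq_tS_{t,b}.
\end{align*}
Taking expectations and summing over $b$ gives $\E_0\sum_tq_tN_t\le es/100+2\sum_b\rho_b$.

Finally, $\sum_tq_tN_t$ equals $\Psi$ minus the entropy of $(q_t)$, so it is at least $\max_tN_t-\ln(2T)$. A hit means $\max_tN_t>s/2$. Markov's inequality and \eqref{rho} complete the proof.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:lower}
Let $\W=\B_1$, $\epsilon\le c$ and $L=\ln(md/\epsilon)$. Consider a randomized algorithm that makes at most $T$ queries and succeeds with probability at least $2/3$ on every instance of the stated kind.
\begin{itemize}
\item[(a)] If $1\le\alpha\le cd/L$, finding an $(\alpha,\epsilon)$-solution requires $T\ge c\,md/(\alpha\epsilon^2)$, even when $V^*\le\epsilon/\alpha$.
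\item[(b)] If $m\le(cd/L)^3$, achieving $\max_iE_i(\hat w)\le\epsilon$ when $V^*=0$ requires $T\ge c\,dm^{2/3}/\epsilon^2$.
\item[(c)] For all $m$ and $d$, the task in (b) requires $T\ge c\,m/\epsilon^2$, even if each query reveals the whole function $\ell(\cdot;z)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), use \eqref{instance} with $a=\lceil10^4\alpha\rceil$ and $\eta'=0$. For (b), use $a=\lceil10^4m^{1/3}\rceil$ and $\eta'=300\eta/a$. By \eqref{vstar} the instances are of the stated kinds. In both cases, a successful output has $R_{i^*}(\hat w)\le-4\epsilon+2\epsilon<0$.

Append a query $(i,\hat w,\hat w)$ for each $i$, making at most $T'=T+m$ queries in all. Call a query \emph{revealing} if it goes to $i^*$ and one of its points hits $\theta^{i^*}$, or if $\eta'>0$ and one of its points hits $\omega$. At the points of any other query, the true risk equals the reference risk $R_i^0$, which is nonnegative. So every successful run contains a revealing query.

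Except with probability $T'e^{-d}$, the noise in the true and reference experiments can be coupled to agree. The two runs then coincide until the first revealing query is made. Since $i^*$ is independent of the reference run,
\[
\PP(\text{success})\le T'e^{-d}+\frac1m\sum_{i=1}^m\PP_0(\text{a query to $i$ hits }\theta^i)+\mathbf 1_{\{\eta'>0\}}\PP_0(\text{a query hits }\omega).
\]
Apply Lemma~\ref{lem:hit} to each term. For the keys $\theta^i$, the expected numbers of relevant queries sum to at most $T'$, and $s\ge d/(4a)$. By concavity, the cube-root terms average to at most $C(a\epsilon^2T'/(md))^{1/3}$. For $\omega$ in case (b), the cube-root term is at most $C(\epsilon^2T'/(a^2d))^{1/3}$. This obeys the same bound because $a^3\ge m$. Hence
\[
\PP(\text{success})\le T'e^{-d}+\frac{4\ln(2T')}s+0.12+C\Big(\frac{a\epsilon^2T'}{md}\Big)^{1/3}.
\]
Suppose $T\le c_1md/(a\epsilon^2)$ for a small universal $c_1$. Then $a\epsilon^2T'/(md)\le c_1+\epsilon^2$ and $\ln(2T')\le3L$. With $c$ small, the hypotheses make $s$ and $d$ as large a multiple of $L$ as we wish. The right side is then below $2/3$, a contradiction. Substituting the two choices of $a$ proves (a) and (b).

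Part (c) is a standard two-point argument. Let $\ell(x;z)=zx_1$ with $z\in\{-1,1\}$, and let $Q$ be the law of the run when every $\mathcal P_i$ is uniform. Some index $i$ receives at most $T/m$ queries in expectation under $Q$. Let $P_\pm$ be the law when $\mathcal P_i$ alone is changed to have mean $\pm2\epsilon$. Both instances have $V^*=0$, and their sets of successful outputs are disjoint. So $\TV(P_+,P_-)\ge1/3$. On the other hand, $\KL(Q\|P_\pm)\le C\epsilon^2T/m$. Pinsker's inequality gives $T\ge cm/\epsilon^2$.
\end{proof}

Part (b) shows that the bound $\tO((m+d)/\epsilon^2)$ of Lemma~\ref{lem:gdro} cannot be reached for MERO even when one model minimizes every risk. Part (c), together with \citet{zhang}, shows that the first-order complexity is $m/\epsilon^2$ up to logarithms. We can now say when loss values alone achieve it.

\begin{corollary}\label{cor:main}
Fix $\epsilon\le c$ and exponents $\sigma>0$ and $\tau\ge0$. Let $m=\lceil d^\sigma\rceil$ and $\alpha=d^\tau$, with $d\to\infty$. An $(\alpha,\epsilon)$-solution of every instance can be found with probability $2/3$ using $\tO(m/\epsilon^2)$ queries if and only if $\sigma\ge3$ and $\tau\ge1$. For instances with a common minimizer, this is possible if and only if $\sigma\ge3$.
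\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:tilt} with factor $d$. If $\tau<1$, Theorem~\ref{thm:lower}(a) exceeds $m/\epsilon^2$ by a factor of order $d^{1-\tau}$. If $\sigma<3$, Theorem~\ref{thm:lower}(b) exceeds it by a factor of order $d^{1-\sigma/3}$, already on instances with $V^*=0$.
\end{proof}

\section{Conclusions and Future Work}

Zeroth-order MERO does not require a separate minimization for each distribution. A polylogarithmic number of shared models can serve as references for all $m$ distributions, and each distribution can be tested with $\tO(1/\epsilon^2)$ queries. This gives the first-order complexity when $m\ge d^3$ and either the risks share a minimizer or an approximation factor $d$ is accepted. Neither exponent can be improved.

We have not determined the complexity below these thresholds. With a common minimizer and $m<d^3$, it lies between $dm^{2/3}/\epsilon^2$ and $\min\{md,d^{3/2}\sqrt m\}/\epsilon^2$ up to logarithms, a gap of at most $d^{1/3}$. For $1<\alpha<d$, the cost per distribution lies between $d/\alpha$ and $\min\{d,d^2/\alpha^2\}$ in units of $\epsilon^{-2}$, apart from shared work. Our hard instances are non-smooth and our tests rely on Euclidean concentration. Lower bounds for smooth losses and algorithms for other norms remain open.

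\end{document}
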